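# A COUNTING PROOF THAT SOME JOB ORDER MAKES GREEDY SCHEDULING OPTIMAL ON NON-IDENTICAL PARALLEL MACHINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clark proved that his greedy algorithm for scheduling independent jobs on non-identical parallel machines attains the minimum mean flow-time when the jobs are suitably ordered. His proof, like the later short proofs for matchings, finds an exchange by tracing a graph. Here one pigeonhole count takes the place of the graph, its cycles and the division into cases. The proof covers all positive processing times and any tie-breaking rule that does not consult the order of the later jobs. Two small examples show that this condition on ties cannot be dropped, and that a suitable order cannot always be found by comparing jobs two at a time.

## 1. INTRODUCTION

We are given $n$ jobs and $m$ machines, with job $i$ taking time $p_{ij}>0$ on machine $j$. The jobs are independent, ready at time zero, and run without interruption. A schedule divides them among the machines and puts each machine's share in sequence. The flow-time of a job is its completion time, and we wish to minimize the total flow-time $F$, or equivalently the mean $F/n$. Idle time never helps, so we allow none.

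Say that a job occupies *slot* $(j,h)$ if it runs $h$th from the end on machine $j$. Its processing time then enters its own flow-time and those of the $h-1$ jobs behind it. Call $hp_{ij}$ the *cost* of slot $(j,h)$ to job $i$. Thus

$$F=\text{the sum of the costs of the jobs in their slots.}\tag{1}$$

In the schedule of Fig. 1, for instance, machine 2 runs job 4 and then job 2. The four flow-times are $4,8,3,3$ and the four costs are $4,5,3,6$. Both lists total 18.

| job $i$ | $p_{i1}$ | $p_{i2}$ | $p_{i3}$ | slot | cost |
|---|---|---|---|---|---|
| 1 | 4 | 2 | 6 | (1,1) | 4 |
| 2 | 3 | 5 | 6 | (2,1) | 5 |
| 3 | 2 | 4 | 3 | (3,1) | 3 |
| 4 | 5 | 3 | 2 | (2,2) | 6 |

Figure 1

Formula (1) underlies the exact methods of Horn [9] and of Bruno, Coffman, and Sethi [3]. Clark [6] studied a faster greedy method, which he named Quick And Dirty (QAD). His main result [6, Theorem 3-1] is that for every array $P=(p_{ij})$, some order of the jobs makes QAD optimal. Counterparts were later proved for house allocation by Abdulkadiroğlu and Sönmez [1] and for weighted matching by Caragiannis and Rathi [5]. The shortest argument we know, which treats a special case, is that of Caragiannis, Mehlhorn, and Rathi [4].

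Section 2 describes QAD, and Section 3 proves Clark's theorem without using any outside result. Section 4 compares the proof with its predecessors. Section 5 gives the two examples, and Section 6 concludes.

## 2. THE QAD ALGORITHM

QAD keeps counters $h_1,\dots,h_m$, all initially 1, and takes the jobs one at a time. It gives job $i$ a slot $(j,h_j)$ for which $h_jp_{ij}$ is least, and then adds 1 to $h_j$. Each machine is filled from the end without gaps, so the output is a schedule.

With $P$ given, fix a rule for breaking ties. It may depend in any way on the current job and on the sequence of jobs already scheduled, but not on the order of the jobs to come.

At any stage, call the unscheduled jobs *waiting* and the unused slots *free*. The *choice* of a waiting job is the slot QAD would give it if it came next. The free slots are the pairs $(j,h)$ with $h\ge h_j$, and $hp_{ij}$ increases with $h$. Therefore

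$$\text{the choice of a job is a free slot of least cost to that job.}\tag{2}$$

## 3. EXISTENCE OF AN OPTIMAL ORDER

Regard the slots in Fig. 1 as reservations. At the start, jobs $1,2,3,4$ choose $(2,1),(1,1),(1,1),(3,1)$. If these choices were distinct, every job could trade its reservation for its choice. But two coincide, so some reservation must be unwanted, here that of job 4. We leave job 4 with its reservation and set it aside. Among the other three, nobody chooses the reservation of job 3, so we set that job aside too. Jobs 1 and 2 can now both take their choices without disturbing anyone. The proof repeats this step.

**Theorem 3-1.** Let $P$ be any array of positive processing times, let ties be broken by any rule as in Section 2, and let $S$ be any schedule. For some order of the jobs, QAD gives each job a slot that costs it no more than its slot in $S$.

**Proof.** Let $b_i$ be the cost of job $i$ in $S$. We build the order one job at a time, maintaining this condition:

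> (R) Each waiting job $i$ has a reserved free slot that costs it at most $b_i$, and these reservations are distinct.

Initially the slots of $S$ serve. By (R) and (2), the choice of each waiting job $i$ is also free and costs it at most $b_i$.

To find the next job, start with the set $A$ of all waiting jobs. As long as two members of $A$ have the same choice, the members have fewer distinct choices than reservations, so some member's reservation is chosen by no member. Drop that member from $A$, and repeat.

We drop a job only when $A$ has at least two members, so we end with $A$ nonempty. Its members have distinct choices, and none of them chooses the reservation of a dropped job. Hence (R) still holds when every member of $A$ replaces its reservation by its choice.

Now let any member $i$ of $A$ come next. QAD gives it its own reservation, at cost at most $b_i$, and (R) remains true for the other waiting jobs. ∎

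**Corollary 3-1 (Clark's theorem).** For any array $P$ of positive processing times and any tie-breaking rule as in Section 2, some permutation of the rows of $P$ makes QAD produce a schedule of minimum total flow-time.

**Proof.** Apply Theorem 3-1 to an optimal schedule $S$, and add the costs by (1). ∎

Continued to the end on Fig. 1, the construction can give the order $1,2,3,4$. The costs are then $2,3,3,4$, against the original $4,5,3,6$.

## 4. COMPARISON WITH EARLIER PROOFS

Clark also extends the order one job at a time, and we have kept that plan. At each step he takes a candidate job on each machine of an optimal schedule and draws a directed graph on the machines. He then treats three cases: a loop, an arc into a vertex with no departing arc, and a longer cycle. In each of the last two he builds a new schedule, computes the change in $F$, and appeals to optimality.

The argument of [4, footnote 4] concerns $n$ agents and $n$ items, with no ties in any agent's weights. If no agent has its best item in an optimal matching, then that matching and the agents' best edges together contain an improving alternating cycle. So some agent has its best item, and induction applies. This takes very few words, but the existence of the cycle is left to the reader, and two more matters must be handled to reach Clark's theorem:

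1. Slots outnumber jobs, so one needs a second case for alternating paths, or a reduction to the square problem.
2. Ties may occur. In [4,5] they are broken by a fixed ranking for each agent, and are treated through Pareto optimality or a perturbation of the weights. Fixed rankings do not cover all rules that depend on earlier steps.

Table 1 summarizes the differences.

TABLE 1

| | Clark [6] | Matching proof [4] | Section 3 |
|---|---|---|---|
| Exchange is found by | tracing a directed graph | tracing an alternating cycle | one count |
| Cases | three | one, for the square problem | one |
| Unoccupied slots | a separate case, with a correction term | an extra step | no extra step |
| Ties | carried through the arcs and cost identities | an extra step, for fixed rankings | no extra step |
| Optimality is used | at each exchange | at each step | once, at the end |

The gain claimed is that the whole theorem follows from a single argument with nothing to add for special cases. The exchange itself is not new. The final set $A$ could be decomposed into the paths and cycles of the older proofs, but we never need to find them or tell them apart. Also, reservations may have gaps on a machine, so no intermediate schedule has to be repaired.

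Two ingredients are borrowed.

- Letting each participant hold an object and trade it only for one at least as good comes from Gale's top trading cycles method, reported by Shapley and Scarf [11] and extended to vacant objects in [2]. For strict preferences, the job-by-job guarantee of Theorem 3-1 is a familiar consequence of that method.
- Repeatedly discarding an element that nothing maps to is a textbook way to make a finite map one-to-one; see Manber [10, Section 5.4].

Our contribution is to use the second device in place of the search for trading cycles and paths.

Eden, Feige, and Feldman [8, footnote 2 of the arXiv version] indicate another route for graphs with a perfect matching: always serve a member of a minimal set that has exactly as many neighbors as members. That route involves all the acceptable slots of each set of jobs, and requires showing that Hall's condition is preserved. Each step of our proof looks at only two slots per job.

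## 5. TIES AND SORTING RULES

The following examples are not needed for the proof. They show two directions in which Corollary 3-1 cannot be strengthened.

### 5.1 Ties

Take the rows $(2,2,3)$, $(3,2,2)$, $(2,3,2)$, for which the optimal $F$ is 6. This array adapts a matching example of Cohen-Addad et al. [7], described in [8].

In any order, the last job has time 2 on two machines. The first job has time 2 on one of these, and the second job on the other. Ties can be broken so that the first two jobs take exactly these machines. The last job then pays $\min(4,4,3)=3$, and $F=7$.

Thus no order works for all ways of breaking ties, and a rule allowed to see the order of the later jobs can defeat every permutation. The condition in Section 2, which Clark's proof uses implicitly, cannot be dropped.

### 5.2 Sorting Rules

Clark asked whether sorting by some function of a single row could guarantee an optimal schedule [6, Section 6]. Consider the rows

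$$x=(4,5,9),\qquad y=(4,9,5),\qquad z=(9,4,9).$$

Putting $x,y,z$ on machines $1,3,2$ gives $F=13$. Every other schedule uses a time of 9 or puts two jobs on one machine, and so has $F\ge16$.

Suppose $y$ preceded $x$ in a run of QAD that produced the optimum. Machine 1 would be empty at the turn of $y$, so $y$ would take it, a contradiction. Hence $x$ must precede $y$. If $z$ is replaced by $(9,9,4)$, then by symmetry $y$ must precede $x$.

Therefore no rule that decides the relative order of two rows from those two rows alone makes QAD optimal on every array. This includes sorting by any function of one row, with equal keys left in their input order.

## 6. CONCLUSION

Clark's theorem rests on two facts. QAD takes a cheapest free slot, and $k$ jobs with fewer than $k$ distinct choices leave one of their $k$ reservations unwanted. The proof needs nothing else about how the costs compare or how ties arise.

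Like Clark's, our construction starts from an optimal schedule in order to obtain an optimal order, so it does not supply a faster scheduling algorithm. Section 5.2 shows that a rule which always finds such an order directly must sometimes look beyond the two rows it is comparing.
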